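# Lifting from Experts to Matrices Fails for On-line PCA with Nested Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line PCA when the algorithm must order its components before learning which of $r$ given ranks will be used. For instances on the coordinate axes, the capping method of Warmuth and Kuzmin still gives sublinear regret. We show that this guarantee does not lift to general instances. Against nested capped density matrices, the best achievable multiplicative factor on the loss tends to exactly $r$ as the gaps between the ranks grow. If all ranks may occur and need only be met in expectation, the best factor in dimension $n$ is $(1+o(1))\ln n$. Against ordered bases, sublinear regret is possible. But unless NP = RP, even with two ranks, no polynomial-time algorithm brings the regret per trial below an absolute constant within polynomially many trials.

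## 1 Introduction

Warmuth and Kuzmin [WK06] obtain their on-line PCA algorithm by solving an expert problem and then replacing vectors by matrices. This works because every density matrix with capped eigenvalues is a mixture of subspaces. As a result their algorithm competes with all capped density matrices. They close by asking whether there are general reductions from the matrix case to the diagonal case.

For a single rank the optimal regret is now known [NKW16], so we ask how far the method extends. Batch PCA returns an *ordered* basis, which can be truncated later. We introduce the corresponding on-line problem. The algorithm commits to an ordered basis, and the number of coefficients it may keep arrives together with the instance. With one possible rank this is the problem of [WK06].

The expert version remains easy for any number of ranks. The matrix version does not:

1. With $r$ ranks, a simple algorithm loses at most $r$ times as much as the best nested tuple of capped density matrices, plus $o(T)$ over $T$ trials. As the gaps between the ranks grow, no algorithm has a smaller factor, whatever its running time. For the ranks $1,2,4,\dots,n/2$ the best factor is $\Theta(\log n)$.
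2. If all ranks may occur, every algorithm has factor at least $\ln n-O(\ln\ln n)$. This holds even if the ranks need only be met in expectation, and in that case we attain $\ln n+O(\ln\ln n)$.
3. Competing only with ordered bases does not rescue the method. With two ranks and instances having two nonzero entries, small regret per trial in polynomial time would imply NP = RP.

We first treat the expert case, then give the matrix algorithms, and then prove the two lower bounds.

## 2 Ordered PCA and Its Comparators

Fix ranks $n>k_1>\dots>k_r\ge1$ and let $m_j=n-k_j$. We call $j$ a *level*. Given an ordered orthonormal basis, let $Q_j$ project onto the $m_j$ vectors discarded when only the first $k_j$ are kept. A *corner* is a tuple of this form, that is, a tuple of orthogonal projections
$$Q_1\preceq\dots\preceq Q_r,\qquad \operatorname{rank}Q_j=m_j .$$

In trial $t$ the algorithm draws a corner. It then receives an instance $x_t$ with $\|x_t\|_2\le1$ and a level $j_t$, and pays the squared reconstruction error $x_t^\top Q_{j_t}x_t$. The horizon $T$ is known.

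For any tuple $U$ of matrices, let $\operatorname{loss}(U)=\sum_t x_t^\top U_{j_t}x_t$. There are two comparator classes: the convex hull $\mathcal A$ of the corners, and
$$\mathcal B=\{W:\ 0\preceq W_1\preceq\dots\preceq W_r\preceq I,\ \operatorname{tr}W_j=m_j\}\supseteq\mathcal A .$$
Each $W_j/m_j$ is a density matrix with eigenvalues capped at $1/m_j$. Thus for $r=1$ the class $\mathcal B$ is the comparator class of [WK06, Theorem 5], and in that case $\mathcal A=\mathcal B$:

**Fact 1** ([WK06, Theorem 1 and Section 4]). *If $0\preceq W\preceq I$ has integer trace $m$, one can efficiently sample a rank $m$ projection with expectation $W$.*

An algorithm has *factor $c$ against* a class $\mathcal K$ if, on all sequences, its expected loss is at most $c\min_{U\in\mathcal K}\operatorname{loss}(U)+o(T)$. The $o(T)$ term may depend on $n$ and the ranks.

We also consider *variable-length* algorithms. These play nested projections of any ranks, subject to $\mathbb E\operatorname{rank}Q_j\ge m_j$ for every level in every trial. In other words, level $j$ keeps at most $k_j$ coefficients on average. Ordinary algorithms are a special case.

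## 3 Ordering the Experts

Maintaining a good parameter is easy. Let $\kappa=\sum_jk_j$ and $W^1_j=(m_j/n)I$. Every $U\in\mathcal B$ satisfies $\sum_j\|U_j-W_j^1\|_F^2\le\sum_j m_jk_j/n\le\kappa$, and the loss gradients have norm at most one. The standard bound for gradient descent therefore reads as follows.

**Fact 2** ([Zin03]). *Let $\mathcal K\subseteq\mathcal B$ be closed and convex and contain $W^1$. Projected gradient descent on $\mathcal K$ with step size $\sqrt{\kappa/T}$ produces $W^1,\dots,W^T\in\mathcal K$ such that*
$$\sum_t x_t^\top W^t_{j_t}x_t\le\operatorname{loss}(U)+\sqrt{\kappa T}\qquad\text{for all }U\in\mathcal K .$$

Taking $\mathcal K=\mathcal A$ and sampling a corner with mean $W^t$ gives regret $\sqrt{\kappa T}$ against all ordered bases, if running time is ignored. For experts the same can be done efficiently, by the method Helmbold and Warmuth use to learn permutations [HW09].

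**Theorem 1.** *If every instance lies on a coordinate axis, a polynomial-time algorithm has expected loss at most $\operatorname{loss}(U)+\sqrt{\kappa T}$ for all $U\in\mathcal B$.*

*Proof.* Replacing each $U_j$ by its diagonal preserves both the loss and membership in $\mathcal B$. So apply Fact 2 to the diagonal members of $\mathcal B$.

Let $w_j$ be the diagonal of the current $W_j$. Put $w_0=0$, $w_{r+1}=(1,\dots,1)$, $m_0=0$ and $m_{r+1}=n$. Split each vector $w_j-w_{j-1}$ into $m_j-m_{j-1}$ equal rows. These $n$ rows form a doubly stochastic matrix, which Birkhoff's construction writes as a mixture of permutation matrices. Draw one, and let $Q_j$ project onto the coordinates selected by its first $m_j$ rows. Then $\mathbb EQ_j=W_j$. ∎

## 4 On-line Ordered PCA

In the matrix case the $W_j$ need not commute, and the projections sampled from them need not be nested. The following lemma repairs this.

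**Lemma 1.** *Let $0\preceq Z_1\preceq\dots\preceq Z_r$, and let $0\le b_1\le\dots\le b_r$ be integers such that $Z_j$ has at least $b_j$ eigenvalues $\ge1$. Then one can construct projections $Q_1\preceq\dots\preceq Q_r$ with $\operatorname{rank}Q_j=b_j$ and $Q_j\preceq Z_j$.*

*Proof.* Start with $Q_0=0$ and $b_0=0$. Suppose $Q_{j-1}$ has been built, so that $D=Z_j-Q_{j-1}\succeq0$. Write $D$ in blocks with respect to the range of $Q_{j-1}$ and its orthogonal complement, and let $S=D_{22}-D_{21}D_{11}^{+}D_{12}$ be the Schur complement.

Since $D\succeq0$, the columns of $D_{12}$ lie in the range of $D_{11}$, and $0\preceq0\oplus S\preceq D$. By block elimination,
$$Z_j-I=\begin{pmatrix}D_{11}&D_{12}\\D_{21}&D_{22}-I\end{pmatrix}\quad\text{is congruent to}\quad D_{11}\oplus(S-I).$$
By Sylvester's law of inertia, $S$ has at least $b_j-b_{j-1}$ eigenvalues $\ge1$. Let $Q'$ project onto that many of the corresponding eigenvectors. Then $Q'$ is orthogonal to $Q_{j-1}$ and $Q'\preceq0\oplus S\preceq D$. Set $Q_j=Q_{j-1}+Q'$. ∎

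> **Algorithm 1** On-line ordered PCA
>
> **for** $t=1$ to $T$ **do**
> 1. For each $j$, draw a rank $m_j$ projection $R_j$ with mean $W_j^t$ (Fact 1).
> 2. Apply Lemma 1 with $Z_j=R_1+\dots+R_j$ and $b_j=m_j$, and play the resulting corner.
> 3. Receive $(x_t,j_t)$ and compute $W^{t+1}$ by a projected gradient step on $\mathcal B$.

A trial costs one semidefinite program and $O(r)$ eigendecompositions.

**Theorem 2.** *The expected loss of Algorithm 1 is at most $r\,(\operatorname{loss}(U)+\sqrt{\kappa T})$ for all $U\in\mathcal B$.*

*Proof.* Lemma 1 applies because $Z_j\succeq R_j$. It gives
$$\mathbb EQ_j\preceq W^t_1+\dots+W^t_j\preceq jW^t_j .$$
Now use Fact 2. ∎

With many levels, a variable-length algorithm does much better by using one random threshold.

**Theorem 3.** *For any ranks and any $0<\varepsilon<1$, there is a variable-length algorithm with factor $\ln(n/\varepsilon)/(1-\varepsilon)$ against $\mathcal B$. For $\varepsilon=1/\ln n$ this is $\ln n+O(\ln\ln n)$.*

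*Proof.* Replace steps 1 and 2 as follows. Draw $\theta$ uniformly from $[\varepsilon/n,\theta_1]$, where $\theta_1=1-\varepsilon+\varepsilon/n\le1$. Apply Lemma 1 with $Z_j=W^t_j/\theta$, letting $b_j$ be the number of eigenvalues of $W_j^t$ that are at least $\theta$. Then
$$\mathbb EQ_j\preceq\mathbb E[1/\theta]\,W_j^t\preceq\frac{\ln(n/\varepsilon)}{1-\varepsilon}\,W_j^t ,$$
and Fact 2 gives the factor.

It remains to check that $\mathbb Eb_j\ge m_j$. Suppose $W_j^t$ has $a$ eigenvalues $\ge\theta_1$. If $a\ge m_j$, we are done. Otherwise the remaining eigenvalues sum to at least $m_j-a\ge1$. Each such eigenvalue $w$ is counted with probability at least $(w-\varepsilon/n)/(1-\varepsilon)$. Hence
$$\mathbb Eb_j\ge a+\frac{m_j-a-\varepsilon}{1-\varepsilon}\ge m_j .\qquad∎$$

## 5 Lower Bound

Both algorithms look wasteful, since the expert case has factor one. We now show that both are asymptotically optimal. In our example the comparator pays once for a single vector $f$. Nested projections must renormalize what is left of $f$ at every level, and they pay again each time.

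**Theorem 4.** *Suppose that consecutive terms of $n,k_1,\dots,k_r,0$ differ by at least $d$, and let $d>a_1>\dots>a_r\ge1$ be integers. If an algorithm, even a variable-length one, has factor $c$ against $\mathcal B$, then*
$$c\ \ge\ \rho:=1+\Big(1-\frac{a_1}{d}\Big)\sum_{j=2}^r\Big(1-\frac{a_j}{a_{j-1}}\Big).$$

*Proof.* **The comparator.** Let $p_j=a_j/d$ and $\tau_j=p_j/(1-p_1+p_j)$, and put $\tau_{r+1}=0$. Then $1>\tau_1=p_1>\tau_2>\dots>\tau_r>0$.

Define $f\in\mathbb R^r$ by $f_l=\sqrt{\tau_l-\tau_{l+1}}$. Let $\Pi_j$ project onto the first $j-1$ coordinates, and split $f$ into $g_j=\Pi_jf$ and $h_j=f-g_j$. Thus $\|h_j\|^2=\tau_j$ and $\|g_j\|^2=\tau_1-\tau_j$. Put
$$S_j=\Pi_j-\frac{g_jg_j^\top}{1-\tau_j},\qquad V_j=ff^\top+S_j .$$
The matrix $S_j$ is the Schur complement of $I-ff^\top\succ0$ on the first $j-1$ coordinates. Therefore
$$x^\top S_jx=\min\{y^\top(I-ff^\top)y:\ \Pi_jy=\Pi_jx\}.$$
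This shows $0=S_1\preceq\dots\preceq S_r\preceq I-ff^\top$, and so $0\preceq V_1\preceq\dots\preceq V_r\preceq I$. Moreover,
$$\operatorname{tr}V_j=\tau_1+j-1-\frac{\tau_1-\tau_j}{1-\tau_j}=j-1+\frac{\tau_j(1-\tau_1)}{1-\tau_j}=j-1+p_j .$$

Write $\mathbb R^n=(\mathbb R^r\otimes\mathbb R^d)\oplus\mathbb R^{n-rd}$. By the gap assumption, the integers $m_j-(j-1)d-a_j$ increase with $j$ and lie in $[0,n-rd]$. Choose nested projections $D_j$ of these ranks on $\mathbb R^{n-rd}$. Then
$$U_j=(V_j\otimes I_d)\oplus D_j$$
has trace $m_j$, so $U\in\mathcal B$.

**The costs.** The range of $U_j$ lies in $F_j\oplus H_j$, where
$$F_j=(\operatorname{range}\Pi_j\otimes\mathbb R^d)\oplus\operatorname{range}D_j,\qquad H_j=h_j\otimes\mathbb R^d .$$
Note that $\dim F_j=m_j-a_j$. Let $N_j$ project onto $(F_j\oplus H_j)^\perp$, and let $C=\tau_r^{-1}(e_re_r^\top\otimes I_d)\oplus0$. Since $(V_r)_{rr}=f_r^2=\tau_r$, we have
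$$\operatorname{tr}(N_jU_j)=0,\qquad\operatorname{tr}(CU_r)=d .\tag{1}$$
Also, every unit vector $x\in H_j$ has $x^\top Cx=1/\tau_j$.

**Nested projections pay more.** Let $Q_1\preceq\dots\preceq Q_r$ be projections of any ranks, and put $b_j=\operatorname{tr}Q_j-m_j+a_j$. Suppose first that $\operatorname{tr}(N_jQ_j)=0$ for all $j$.

The range of $Q_j$ then lies in $F_j\oplus H_j$, so it meets $H_j$ in dimension at least $b_j$. This intersection lies in the range of $Q_r$. By the Courant–Fischer theorem, $Q_rCQ_r$ has at least $b_j$ eigenvalues $\ge1/\tau_j$. Its trace is the integral over $s>0$ of the number of eigenvalues $\ge s$. With $\mu_1=1/\tau_1$ and $\mu_j=1/\tau_j-1/\tau_{j-1}>0$ for $j\ge2$, we obtain
$$\operatorname{tr}(CQ_r)\ge\sum_j\mu_jb_j .$$

The set of all nested tuples of projections is compact, and both sides are continuous. Hence for each $\delta>0$ there is a $\Lambda>0$ such that *every* nested tuple satisfies
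$$\operatorname{tr}(CQ_r)+\Lambda\sum_j\operatorname{tr}(N_jQ_j)\ \ge\ \sum_j\mu_jb_j-\delta .\tag{2}$$
Finally, $1/\tau_j=1+(1-p_1)/p_j$. Thus $\mu_1a_1=d$ and $\mu_ja_j=d(1-p_1)(1-p_j/p_{j-1})$ for $j\ge2$. Summing gives $\sum_j\mu_ja_j=\rho d$.

**The data.** Let $C_j=\Lambda N_j$ for $j<r$ and $C_r=\Lambda N_r+C$, and let $z=\sum_j\operatorname{tr}C_j$. Fix an orthonormal eigenbasis of each $C_j$. In each trial, independently, draw a level $j$ together with an eigenvector of $C_j$, with probability equal to the eigenvalue divided by $z$.

By (1), the comparator has expected loss $d/z$ per trial. The algorithm's choice is independent of the current draw, and $\mathbb Eb_j\ge a_j$. By (2), its expected loss per trial is at least $(\rho d-\delta)/z$. Letting $T\to\infty$ gives $cd\ge\rho d-\delta$, and $\delta$ was arbitrary. ∎

The effect appears in small dimension. For $n=6$ and ranks $4$ and $2$, the choice $d=3$, $a=(2,1)$ gives $c\ge7/6$.

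**Corollary 1.** *Against $\mathcal B$ the following hold.*

*(a) If all gaps are at least $q^r$ for an integer $q\ge2$, the optimal factor lies between $1+(r-1)(1-1/q)^2$ and $r$. It therefore tends to $r$ as the gaps grow.*

*(b) If $n$ is a power of two and the ranks are $1,2,4,\dots,n/2$, the optimal factor is $\Theta(\log n)$.*

*(c) If all ranks $1,\dots,n-1$ may occur, every algorithm has factor at least $\ln n-O(\ln\ln n)$. The optimal factor of variable-length algorithms is $\ln n\pm O(\ln\ln n)$.*

*Proof.* The upper bounds are Theorems 2 and 3. For (a), take $d=q^r$ and $a_j=q^{r-j}$ in Theorem 4.

For (b), let the data use only the $r'=\lfloor\frac12\log_2n\rfloor$ largest ranks. Their gaps are at least $2^{r'}$, so (a) with $q=2$ gives a factor of at least $r'/4$.

For (c), let $s=\lceil\ln n\rceil$. Let $a_1>\dots>a_{r'}$ list the integers $i2^l\le n/s^4$ with $s\le i<2s$ and $l\ge0$. Then $r'=O(s^2)$, and each ratio $y=a_{j-1}/a_j$ is at most $1+1/s$. Use only the ranks $d,2d,\dots,r'd$, where $d=\lfloor n/(r'+1)\rfloor$, so that $a_1/d=O(s^{-2})$. Since $1-1/y\ge(\ln y)/y$, the sum in Theorem 4 is at least
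$$\frac{\ln(a_1/a_{r'})}{1+1/s}=\ln n-O(\ln\ln n).\qquad∎$$

## 6 Competing with Ordered Bases

One might hope to avoid Theorem 4 by working with $\mathcal A$ directly. This cannot be done efficiently. In this section algorithms output corners as rational matrices.

**Theorem 5.** *There is an absolute constant $\gamma>0$ with the following property. Let $n=4k$, with ranks $2k$ and $k$, and let $T=T(n)$ be any polynomial. Unless NP = RP, no randomized polynomial-time algorithm has expected loss at most $\min_{U\in\mathcal A}\operatorname{loss}(U)+\gamma T$ on all sequences of length $T$. This holds even if every instance has at most two nonzero entries, each equal to $\pm\frac12$.*

By Theorem 1, the restriction to two nonzero entries cannot be lowered to one. The proof uses two published results.

**Fact 3** ([PY91, ALM+98]). *Let $u$ be the least number of uncut edges in a bipartition of a graph. There are constants $\Delta$ and $\alpha>0$ such that, given $u_0$ and a graph with $v$ vertices and degrees at most $\Delta$, it is NP-hard to distinguish $u\le u_0$ from $u\ge u_0+\alpha v$.*

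**Fact 4** (Selberg's theorem; see [Lub94, Section 4.4]). *For any prime $p$ and any orthogonal representation of $SL_2(\mathbb F_p)$, the distance of a vector from the invariant subspace is at most an absolute constant times its larger displacement under $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.*

Below, $\|\cdot\|$ is the Frobenius norm, $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$. A *reflection* is a symmetric orthogonal matrix of trace zero. For symmetric $N\times N$ matrices $A,B$ with $N$ even, let
$$\omega(A,B)=\min\{\|A\Sigma-\Sigma B\|:\ \Sigma\text{ a reflection}\}.$$
We first show that corners can express $\omega$, and then that $\omega$ can express cuts.

**Lemma 2.** *Let $A,B$ have operator norm at most one, and let $0<\beta\le\frac14$, $\epsilon=\beta^3$, $G=I+\beta A$ and $K=I-\beta B$. For projections $P\preceq R$ on $\mathbb R^N\oplus\mathbb R^N$ of ranks $N/2$ and $N$, define in block notation*
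$$\phi(P,R)=2\epsilon\operatorname{tr}\big(G\,(2P-R)_{21}\big)-\operatorname{tr}\big(K(I-R_{11})\big).$$
*Then $\max\phi=\phi_0-\beta^8\big(\omega(A,B)^2+O(\beta N)\big)$, where $\phi_0$ is efficiently computable from $A,B,\beta$.*

*Proof.* By the polar decomposition, the range of $R$ has an orthonormal basis $J=\binom{\Gamma}{\Theta}$ with $\Gamma=(I-\Theta^\top\Theta)^{1/2}$. Then $R=JJ^\top$ and $2P-R=J\Sigma J^\top$ for a reflection $\Sigma$. Conversely, every contraction $\Theta$ and reflection $\Sigma$ arise in this way. In these coordinates,
$$\phi=2\epsilon\operatorname{tr}(G\Theta\Sigma\Gamma)-\operatorname{tr}(\Theta K\Theta^\top).$$

Since $0\preceq I-\Gamma\preceq\Theta^\top\Theta$, we have
$$|\operatorname{tr}(G\Theta\Sigma(I-\Gamma))|\le\tfrac54\|\Theta\|^2\le2\operatorname{tr}(\Theta K\Theta^\top).$$
So $\phi$ lies between the two quadratics $2\epsilon\operatorname{tr}(G\Theta\Sigma)-(1\pm4\epsilon)\operatorname{tr}(\Theta K\Theta^\top)$. These are maximized at the contractions $\Theta=\epsilon G\Sigma K^{-1}/(1\pm4\epsilon)$. For fixed $\Sigma$ it follows that
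$$\max_\Theta\phi=\epsilon^2\big(\operatorname{tr}(G^2\Sigma K^{-1}\Sigma)+O(\epsilon N)\big).$$

In operator norm, $G^2-I=2\beta A+O(\beta^2)$ and $K^{-1}-I=\beta B+O(\beta^2)$. Using $\Sigma^2=I$,
$$\operatorname{tr}(G^2\Sigma K^{-1}\Sigma)=\operatorname{tr}G^2+\operatorname{tr}K^{-1}-N+2\beta^2\operatorname{tr}(A\Sigma B\Sigma)+O(\beta^3N).$$
Substitute $2\operatorname{tr}(A\Sigma B\Sigma)=\|A\|^2+\|B\|^2-\|A\Sigma-\Sigma B\|^2$ and maximize over $\Sigma$. ∎

**Lemma 3.** *For $v\ge4$ one can construct in polynomial time an integer $q=O(v)$ and signed permutation matrices $O_1,O_2,O_3$ on $\mathbb R^v\otimes\mathbb R^q$ with the following properties. They commute with all matrices in $\mathcal D=\{\operatorname{diag}(z)\otimes I_q:z\in\mathbb R^v\}$, and every matrix $Y$ is within distance $O(\max_a\|[O_a,Y]\|)$ of $\mathcal D$.*

*Proof.* Take a power of two $h$ with $v<h\le2v$ and a prime $p$ with $h<p<2h$. Let $q=p+1$, and index $\mathbb R^q$ by the projective line over $\mathbb F_p$. Let $O_1$ and $O_2$ act on this factor by $y\mapsto y+1$ and $y\mapsto-1/y$. Let $s_1,\dots,s_v$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $h$, padded with ones to length $q$. Let $O_3$ be diagonal with entry $s_i(y)$ at $(i,y)$. The commutation claim is clear.

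Put $\delta=\max_a\|[O_a,Y]\|$. By Fact 4, applied to the conjugation action, $Y$ is within $O(\delta)$ of an invariant matrix $Y'$. Hence also $\|[O_3,Y']\|=O(\delta)$.

The group acts doubly transitively on the line. So the entry of $Y'$ at $((i,y),(i',y'))$ depends only on $i$, $i'$ and whether $y=y'$. This divides the entries into classes on which $Y'$ is constant. The commutator with $O_3$ multiplies each entry by $s_i(y)-s_{i'}(y')$.

In every off-diagonal class, this multiplier is $\pm2$ on at least an eighth of the entries:

- If $y=y'$ and $i\ne i'$, the two rows differ in $h/2\ge q/4$ places.
- In a class with $y\ne y'$, each $y$ has at least $h/2-1\ge q/8$ partners $y'$ of the opposite sign.

So the off-diagonal part of $Y'$ has norm $O(\delta)$. Its diagonal part lies in $\mathcal D$. ∎

**Lemma 4.** *Take a graph as in Fact 3, with adjacency matrix $M$, and an integer $\lambda\ge1$. Let $N=6vq$. One can construct symmetric integer $N\times N$ matrices $A,B$, with $O(1)$ nonzero entries per row and entries of size $O(\lambda^2)$, such that $\omega(A,B)^2=8qu+O(N/\lambda)$.*

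*Proof.* We use $6\times6$ block matrices with blocks of size $vq$. Let $S=\operatorname{diag}(I,2I,\dots,6I)$. Let $M'$ have $M\otimes I_q$ as its first diagonal block and be zero elsewhere. Put
$$E=\begin{pmatrix}I&I&I\\I&O_1&O_2\\I&O_3&I\end{pmatrix},\qquad H=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},$$
and set $A=\lambda^2S+\lambda H+M'$ and $B=\lambda^2S-\lambda H-M'$. Separating the antisymmetric and symmetric parts of $A\Sigma-\Sigma B$ gives
$$\|A\Sigma-\Sigma B\|^2=\lambda^4\|[S,\Sigma]\|^2+\|\{\lambda H+M',\Sigma\}\|^2 .\tag{3}$$

*Upper bound.* For a sign vector $\sigma$ let $D_\sigma=\operatorname{diag}(\sigma)\otimes I_q$. The reflection with diagonal blocks $D_\sigma,D_\sigma,D_\sigma,-D_\sigma,-D_\sigma,-D_\sigma$ commutes with $S$ and anticommutes with $H$. So (3) equals
$$\|\{M\otimes I_q,D_\sigma\}\|^2=q\sum_{i,i'}M_{ii'}(\sigma_i+\sigma_{i'})^2 ,$$
which is $8q$ times the number of edges left uncut by $\sigma$. Hence $\omega^2\le8qu=O(N)$.

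*Lower bound.* Let $\Sigma$ attain $\omega$, and let $\Sigma'=\operatorname{diag}(\Sigma_1,\dots,\Sigma_6)$ be its block diagonal part. By (3), $\|\Sigma-\Sigma'\|\le\omega/\lambda^2$. Therefore $\|\{\lambda H+M',\Sigma'\}\|\le\omega+O(\omega/\lambda)$. The contributions of $H$ and $M'$ occupy different blocks, so
$$\|\{H,\Sigma'\}\|=O(\omega/\lambda),\qquad\|\{M\otimes I_q,\Sigma_1\}\|\le\omega+O(\omega/\lambda).\tag{4}$$

Write $\approx$ for equality up to $O(\omega/\lambda)$ in norm. The first bound in (4) says that $\Sigma_aE_{ab}+E_{ab}\Sigma_{3+b}\approx0$ for $a,b\le3$. The first row and column of $E$ give $\Sigma_a\approx\Sigma_1$ and $\Sigma_{3+b}\approx-\Sigma_1$. The other blocks then give $[O_a,\Sigma_1]\approx0$.

By Lemma 3, $\Sigma_1\approx\operatorname{diag}(z)\otimes I_q$, its orthogonal projection onto $\mathcal D$. Each $z_i$ is an average of entries of $\Sigma$, so $|z_i|\le1$. The first block row of $\Sigma$ has squared norm $vq$, so by Pythagoras
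$$q\sum_i(1-|z_i|)^2\le vq-q\sum_iz_i^2=O(\omega^2/\lambda^2).$$
Thus $\Sigma_1\approx D_\sigma$, where $\sigma$ is a sign vector nearest to $z$. The second bound in (4) now gives $\sqrt{8qu}\le\omega+O(\omega/\lambda)$. ∎

*Proof of Theorem 5.* Fix $\lambda$ so large that, by Lemma 4, the two cases of Fact 3 differ by $\Omega(N)$ in $\omega^2$. Divide $A$ and $B$ by a constant integer to make their operator norms at most one. Then fix a small rational constant $\beta$. By Lemma 2, the two cases differ by $\Omega(N)$ in $\max\phi$.

Let $n=2N$, and identify $(P,R)$ with the corner $Q_1=I-R$, $Q_2=I-P$. After scaling by a constant and adding a known constant, $-\phi$ becomes $\operatorname{tr}(C_1Q_1)+\operatorname{tr}(C_2Q_2)$. Here the $C_j$ are symmetric integer matrices whose absolute row sums are bounded by a constant.

Adding a multiple of $I$ to $C_j$ only shifts the objective, so we may assume both matrices are diagonally dominant with nonnegative diagonal. Each is then a sum of $O(n)$ terms $xx^\top$ with $x=e_i$ or $x=e_i\pm e_{i'}$. List the vectors $x/2$ with their levels, and pad the list with zero vectors to a length $O(n)$ that is a power of two.

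Let $\ell(Q)$ be the mean loss of $Q$ on this list, and let $\ell^*$ be its minimum over corners. We have shown that, for an absolute constant $\gamma>0$ and a computable $\ell_0$, it is NP-hard to distinguish $\ell^*\le\ell_0$ from $\ell^*\ge\ell_0+3\gamma$.

Run the supposed algorithm on $T$ independent uniform draws from the list. Its corners satisfy $\mathbb E\frac1T\sum_t\ell(Q^t)\le\ell^*+\gamma$. By Markov's inequality, with probability at least $\frac12$ some $Q^t$ has $\ell(Q^t)\le\ell^*+2\gamma$. Accept if some $Q^t$ has $\ell(Q^t)\le\ell_0+2\gamma$. This decides an NP-hard problem in polynomial time with one-sided error. ∎

## 7 Conclusions

The identity $\mathcal A=\mathcal B$ behind [WK06] holds for one subspace, and for any number of nested sets of experts. For nested subspaces it fails by a factor that can approach their number. Theorems 1 and 4 therefore exclude a general reduction that preserves loss bounds against density matrices. Theorems 1 and 5 exclude an efficient one against bases, unless NP = RP. This contrasts with the cases in which lifting is free [KKW11, NKW16]. Bandit feedback was already known to separate the two settings [KN19], whereas our problem has full information.

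The closest earlier work concerns the off-line problem. Gilman, Burer and Balzano [GBB22] use essentially the relaxation $\mathcal B$ for sums of different quadratic forms over orthonormal vectors. They note that it is exact for commuting matrices and give an example where it is not exact. In quantum information, the differences $W_j-W_{j-1}$ form a general measurement, and corners correspond to projective measurements. The two classes are known to differ [OGWA17], but a dimension-independent amount of noise closes the gap [KO25]. Theorem 4 shows that no constant factor closes it for the reconstruction error, and it gives the sharp growth.

Lai, Lim and Tang [LLT25] prove NP-hardness over nested subspaces for quadratic objectives and for linear objectives with side constraints. Our objective is linear in the two projections and unconstrained, and our gap is constant. The Schur complements above are Anderson's shorted operators [And71]. Lemma 3 borrows from quantum expanders the idea of applying group expansion to a conjugation action [Har08]. Random truncation of an ordered code appears in [RGA14], where the rank is independent of the instance.

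Two questions remain open. When all ranks may occur and must be met exactly, we prove the $\ln n$ lower bound but no matching upper bound. Against ordered bases with two ranks, we locate the best polynomial-time factor only between a constant above one (assuming NP ≠ RP) and two.

## References

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[And71] W. N. Anderson. Shorted operators. *SIAM J. Appl. Math.* 20, 1971.

[GBB22] K. Gilman, S. Burer and L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.

[Har08] A. W. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8, 2008.

[HW09] D. P. Helmbold and M. K. Warmuth. Learning permutations with exponential weights. *JMLR* 10, 2009.

[KKW11] W. M. Koolen, W. Kotłowski and M. K. Warmuth. Learning eigenvectors for free. *NIPS*, 2011.

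[KN19] W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

[KO25] M. Kotowski and M. Oszmaniec. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339.

[LLT25] Z. Lai, L.-H. Lim and T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839.

[Lub94] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[NKW16] J. Nie, W. Kotłowski and M. K. Warmuth. Online PCA with optimal regret. *JMLR* 17, 2016.

[OGWA17] M. Oszmaniec, L. Guerini, P. Wittek and A. Acín. Simulating positive-operator-valued measures with projective measurements. *Phys. Rev. Lett.* 119, 2017.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43, 1991.

[RGA14] O. Rippel, M. A. Gelbart and R. P. Adams. Learning ordered representations with nested dropout. *ICML*, 2014.

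[WK06] M. K. Warmuth and D. Kuzmin. Randomized PCA algorithms with regret bounds that are logarithmic in the dimension. *NIPS*, 2006.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
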